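# A universal tail bound for least squares in predictive regressions with one linear predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit law of the least squares $t$-ratio in a predictive regression changes with the persistence of the predictor and with the tails of the shocks. We show that one finite sample inequality covers all these cases. Suppose that a single predictor is generated by a causal, time-invariant linear filter, and that the vectors formed by its shocks and the regression errors are i.i.d., or merely exchangeable. Then the sample correlation $\hat r$ between the errors and the lagged predictor satisfies $P(n\hat r^2>z)\le C/z$ for $1\le z\le n^{1/4}$, where $C$ is an absolute constant. For larger $z$ the bound holds with an extra factor $\log(2z)$. The filter may be stationary, integrated, fractional or explosive, and the shocks need no moments. The order $1/z$ cannot be improved even for a nonrandom predictor. For autoregressive predictors, it follows that a permutation confidence set, valid at every sample size, extends only a bounded number of standard errors from the least squares estimate once $n$ exceeds a threshold depending only on the level.

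*Key words and phrases.* Autoregressive process, heavy tails, least squares, permutation test, predictive regressions, self-normalization, unit root.

## 1. Introduction

Whether a financial ratio forecasts returns is commonly examined through the model
$$
Y_t=\alpha+\beta X_{t-1}+U_t,\qquad X_t=\theta+\phi X_{t-1}+V_t,\qquad t=1,\dots,n, \tag{1}
$$
where the pairs $(U_t,V_t)$ are i.i.d. and the two members of a pair may be dependent. Inference on $\beta$ is hard for three reasons. Today's error feeds into later values of the predictor [Stambaugh (1999)], the root $\phi$ may be near one or above it, and the shocks may have heavy tails. Zhu, Cai and Peng (2014) asked for a confidence interval that can be used without knowing which case applies.

Under finite variances the literature is extensive. Cavanagh, Elliott and Stock (1995), Campbell and Yogo (2006) and Elliott, Müller and Watson (2015) treat a root near one. Mikusheva (2007) and Holberg and Ditlevsen (2023) give approximations that are uniform in the roots. Kostakis, Magdalinos and Stamatogiannis (2015) and Magdalinos and Petrova (2022) use filtered instruments.

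With infinite variance, least squares has been studied one regime at a time, under symmetry or regular variation. See Yohai and Maronna (1977), Davis and Resnick (1986), Chan and Tran (1989) and Samorodnitsky et al. (2007). Because the limits differ, Zhu, Cai and Peng (2014) set least squares aside and proposed an empirical likelihood with bounded weights. Their analysis takes $U_t$ to have more than two moments and $V_t$ to lie in a stable domain of attraction. Kasparis (2026) covers heavy-tailed fractional predictors with weighted instruments, and leaves inference with infinite variance errors open. The sign and rank tests of Campbell and Dufour (1997) need no moments, but give no information on least squares.

It is natural to ask whether the cases must be told apart at all. Let $\hat r(b)$ be the sample correlation of the pairs $(X_{t-1},Y_t-bX_{t-1})$, $1\le t\le n$, taken to be zero if either coordinate is constant. Put
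$$
Q_n(b)=n\hat r(b)^2 .
$$
The square of the usual $t$-ratio for $H_0:\beta=b$ is $(n-2)Q_n(b)/\{n-Q_n(b)\}$.

If the entire predictor path is independent of the errors, the permutation calculation of Pitman (1937) gives $EQ_n(\beta)\le n/(n-1)$ for every error law. The tail of $Q_n(\beta)$ is then at most of order $1/z$. Dufour and Roy (1985) obtained related moment bounds for autocorrelations of an exchangeable series. With feedback, the standard tools are self-normalized martingale inequalities [Lai and Wei (1982), de la Peña, Klass and Lai (2004), Simchowitz et al. (2018)]. These require moments or symmetry, and their bounds contain logarithmic terms in the size of the design.

In this paper we prove that the $1/z$ tail survives feedback through any time-invariant linear filter, for any shock distribution, in the range $z\le n^{1/4}$. Beyond that range we lose a logarithm. To our knowledge, even tightness of $Q_n(\beta)$ uniformly over $\phi$ and the shock law in (1) was not known. A moment bound cannot give the result, since $EQ_n(\beta)$ can be of order $\log n$ when $\phi=1$.

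Section 2 states the inequality and the resulting confidence sets. Section 3 gives examples on sharpness and on the role of the assumptions. Section 4 concludes, and the proofs are in Section 5.

## 2. Methodology and finite sample properties

Let $n\ge3$, and consider the model
$$
Y_t=\alpha+\beta X_{t-1}+U_t,\qquad X_t=\mu_t+\sum_{j=0}^{t-1}a_j^{\top}V_{t-j}. \tag{2}
$$
The predictor $X_t$ is scalar and $X_0=\mu_0$. The shock $V_t$ is a vector of any dimension, and the $a_j$ are nonrandom. We make two assumptions:

* $(U_1,V_1),\dots,(U_n,V_n)$ are exchangeable, for example i.i.d.;
* the sequence $(\mu_t)$ is nonrandom or independent of these shocks.

Every ingredient may depend on $n$.

**Theorem 1.** *There is an absolute constant $C$ such that, under model (2),*
$$
P\{Q_n(\beta)>z\}\le \frac Cz\qquad\text{for }1\le z\le n^{1/4}, \tag{3}
$$
*and*
$$
P\{Q_n(\beta)>z\}\le \frac{C\log(2z)}z\qquad\text{for all }z\ge1. \tag{4}
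$$

**Remark 1.** The term $\mu_t$ absorbs initial values, presample shocks, trends and breaks. Hence (2) contains model (1) for every real $\phi$. It also contains the version with autoregressive predictor errors studied by Zhu, Cai and Peng (2014), as well as fractional, seasonal and multiply integrated predictors. Taking $Y_t=X_t$ and $U_t=V_t$ in (1) covers the statistic for the autoregressive root itself.

**Remark 2.** The proof shows that $Q_n(\beta)$ is large mainly when a large error falls on a date of high leverage. Feedback can bring this about, because the accompanying shock may cancel the later path of the predictor. The key step, Lemma 3, says that a given shock can leave its own date with leverage above $\eta$ at only $O(1/\eta)$ dates. A nonrandom design has the same bound.

Next, we turn to confidence sets. For $0<\delta<1$, let $q_n(\delta)$ be the smallest $z\geq 0$ such that $P\{Q_n(\beta)>z\}\le\delta$ in every model (2). Then
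$$
I_\delta=\{b:Q_n(b)\le q_n(\delta)\}
$$
has coverage at least $1-\delta$ throughout (2). If the predictor is not constant and $q_n(\delta)<n$, this set is the interval
$$
\hat\beta\pm \mathrm{se}\,\Bigl\{\frac{(n-2)q_n(\delta)}{n-q_n(\delta)}\Bigr\}^{1/2}, \tag{5}
$$
where $\hat\beta$ and $\mathrm{se}$ are the ordinary least squares estimate and standard error.

Our proof gives a value of $C$ far too large for direct use. For an autoregressive predictor the data can supply the critical value instead. Suppose that
$$
X_t=\theta+\sum_{j=1}^{p}\phi_jX_{t-j}+V_t,\qquad(\phi_1,\dots,\phi_p)\in\Phi, \tag{6}
$$
where $\Phi\subset\mathbb R^p$ is any given set. The values $X_{1-p},\dots,X_n$ are observed, and $X_{1-p},\dots,X_0$ are independent of the exchangeable shocks.

For a candidate $(b,\varphi)$, form the $n$ pairs
$$
\Bigl(Y_t-bX_{t-1},\ X_t-\sum_j\varphi_jX_{t-j}\Bigr).
$$
Permute the pairs, and rebuild the predictor from its initial values, using the coefficients $\varphi$ and the permuted second coordinates. Compute $n$ times the squared correlation between the rebuilt lagged predictor and the permuted first coordinates. Let $\hat p(b,\varphi)$ be the fraction of permutations giving a value of at least $Q_n(b)$, and define
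$$
\tilde I_\delta=\Bigl\{b:\sup_{\varphi\in\Phi}\hat p(b,\varphi)>\delta\Bigr\}.
$$

Maximizing a $p$-value over nuisance parameters is a standard way to obtain validity [Dufour (2006)]. The new point in the next theorem is that the maximization does not change the order of the length, even when $\Phi=\mathbb R^p$.

**Theorem 2.** *For an absolute constant $C$, the following hold.*

*(i) For every $n$, $q_n(\delta)\le C\delta^{-1}\log(2/\delta)$. If $n\ge(C/\delta)^4$, then $q_n(\delta)\le C/\delta$. Conversely, $\liminf_{n}q_n(\delta)\ge\delta^{-1}-1$.*

*(ii) Under (6), $\tilde I_\delta$ covers $\beta$ with probability at least $1-\delta$ for every $n$. Moreover, $\tilde I_\delta\subset I_\delta$ for every data set.*

**Remark 3.** Least squares keeps the information carried by extreme values of the predictor. Suppose that $\phi=0$ in (1), that $U_t$ has finite positive variance, and that $P(|V_t|>v)\sim v^{-\kappa}$ with $1<\kappa<2$. Then (5) has length of order $n^{-1/\kappa}$, compared with the rate $n^{-1/2}$ of a score with bounded weights.

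## 3. Examples on sharpness and scope

**Example 1 (the order $1/z$ is attained).** In (1), take $\theta=\phi=0$, $X_0=1$ and $V_t=0$, and let $U_t$ be Bernoulli with mean $\rho\in(0,1)$. On $\{U_1=1\}$,
$$
Q_n(\beta)=\frac n{n-1}\,\frac{1-\bar U}{\bar U}\longrightarrow\frac{1-\rho}{\rho}\quad\text{almost surely}.
$$
Hence $\liminf_n P\{Q_n(\beta)>z\}\ge\rho$ whenever $\rho<1/(1+z)$.

**Example 2 (the mean is not bounded).** Take $\phi=1$, $\theta=X_0=0$ and $U_t=V_t$. Let $V_t=\pm1$ with probability $1/(2n)$ each, and $V_t=0$ otherwise. Fix dates $s<s+h$. With probability at least $1/(2en^2)$, the only nonzero shocks occur at these dates and have opposite signs. On that event $Q_n(\beta)\ge n/(2h)$. Therefore
$$
EQ_n(\beta)\ge\frac1{4en}\sum_{h=1}^{n-1}\frac{n-h}h\ge\frac{\log n-1}{4e}.
$$

**Example 3 (the structure of the predictor matters).** Let $U_t=V_t$ be i.i.d. Bernoulli with mean $1/n$. Consider the linear but time-varying recursion $X_t=2X_{t-1}-2^tV_t$ with $X_0=1$. With probability at least $1/e$ exactly one shock occurs, say at date $\tau$. Then $X_{t-1}=2^{t-1}1(t\le\tau)$, and
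$$
\hat r(\beta)^2\ge\tfrac34(1-2/n)^2\ge\tfrac12\qquad\text{for }n\ge11.
$$
On this event, the time-invariant nonlinear recursion $X_t=2X_{t-1}(1-V_t)$ gives the same path. This is a bubble of the type in Blanchard and Watson (1982). The path is also a linear combination of two predictors of the form (2), namely $2^t$ and the solution of $X_t=2X_{t-1}+V_t$ with $X_0=0$.

Thus even tightness fails if we drop time invariance, drop linearity, or regress on two unrestricted predictors.

## 4. Conclusion

Consider one predictor generated by a time-invariant linear filter of i.i.d. shocks. In large samples, feedback, persistence and heavy tails together raise the worst-case least squares critical value by at most a constant factor over that for a nonrandom design. A confidence set of least squares length therefore needs no knowledge of the regime and no moment condition.

The best constant remains open. We also do not know whether the logarithm in (4) can be removed for $z>n^{1/4}$, and we have not studied the numerical performance of $\tilde I_\delta$.

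## 5. Proofs

Below, $C$ denotes absolute constants that may change from line to line. Norms are Euclidean and $\mathbf 1=(1,\dots,1)^\top$. For $v\in\mathbb R^n$, write $Mv=v-\bar v\mathbf 1$, and let $1_Jv$ be $v$ with the coordinates outside $J$ set to zero. Let $Sv=(0,v_1,\dots,v_{n-1})^\top$. The shift $S$ is a contraction, $S^n=0$, and $S^\tau v$ vanishes at dates $t\le\tau$.

### 5.1. Reduction to a random permutation

Reordering the shocks by an independent uniform permutation $\pi$ leaves the joint law of the shocks and $(\mu_t)$ unchanged. We condition on everything except $\pi$. There are then $n$ fixed items, and item $\pi(t)$ occurs at date $t$.

If all errors are equal, then $Q_n(\beta)=0$. Otherwise we center and scale them, so that
$$
U_t=u_{\pi(t)},\qquad\sum_iu_i=0,\qquad\sum_iu_i^2=n.
$$
Put $x_t=X_{t-1}$. Moving the effect of the average shock into a fixed vector $f$, we can write
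$$
x=f+\sum_{s=1}^nS^s\psi_{\pi(s)},\qquad\sum_i\psi_i=0,
$$
with fixed $\psi_i\in\mathbb R^n$. Let $R=\|Mx\|$. Then $Q_n(\beta)=\langle x,U\rangle^2/R^2$ when $R>0$.

Let $\mathcal F_t$ be generated by $\pi(1),\dots,\pi(t)$, and trivial for $t\le0$. A sequence $w$ is predictable if each $w_t$ is $\mathcal F_{t-1}$-measurable.

Fix $5\le\lambda\le\sqrt n$ and put
$$
L=\lceil n/\lambda^2\rceil\le 2n/\lambda^2,\qquad I=\{L+1,\dots,n-L\}.
$$
Let $p_i=1_{\{1,\dots,L\}}\psi_i$, and define
$$
\Gamma=\sum_i\|p_i\|^2,\qquad y=\sum_sS^sp_{\pi(s)},\qquad g=x-y.
$$
Thus $y$ contains the short lags, and $g_t$ is $\mathcal F_{t-L-1}$-measurable.

**Lemma 1.** *(a) Fix a date $s$. If $\sum_jc(t,j)=0$ for each $t\ne s$, then*
$$
E\Bigl[\Bigl\{\sum_{t\ne s}c(t,\pi(t))\Bigr\}^2\Bigm|\pi(s)\Bigr]\le\frac1{n-2}\sum_{t\ne s}\sum_jc(t,j)^2 .
$$

*(b) For $s<t$, let $h_{st}$ be an $n\times n$ matrix with zero row and column sums. Put $W=\sum_{s<t}h_{st}(\pi(s),\pi(t))$ and $H=\sum_{s<t}\sum_{i,j}h_{st}(i,j)^2$. Then*
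$$
EW=-\frac{\sum_{s<t}\operatorname{tr}h_{st}}{n(n-1)},\qquad\operatorname{Var}W\le \frac{CH}{n^2}.
$$

*(c) Let $b_1,\dots,b_n$ be vectors with sum zero. Put $A=\sum_i\|b_i\|^2$ and $\Delta=\sum_{t\le n-L}\|E(b_{\pi(t)}\mid\mathcal F_{t-1})\|^2$. Then $E\Delta^2\le16A^2/(nL)$.*

*Proof.* (a) A sum along a uniform permutation of an $m\times m$ array has variance at most $(m-1)^{-1}$ times the sum of the squared entries [Hoeffding (1951)]. Given $\pi(s)=i$, the variance is therefore at most $(n-2)^{-1}\sum_{t\neq s}\sum_{j\ne i}c(t,j)^2$. The conditional mean is $-(n-1)^{-1}\sum_{t\ne s}c(t,i)$. Its square is at most $(n-1)^{-1}\sum_{t\ne s}c(t,i)^2$.

(b) The formula for the mean follows from the zero sums. For the variance we use the spectral gap of random transpositions [Diaconis and Shahshahani (1981)]:
$$
\operatorname{Var}W\le\frac1{2n}\sum_{s<t}E(W-W^{st})^2,
$$
where $W^{st}$ is $W$ with $\pi(s)$ and $\pi(t)$ exchanged.

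Let $W_s$ be the sum of the terms of $W$ that involve date $s$. Part (a) gives $\sum_sEW_s^2\le2H/\{n(n-2)\}$. The exchange affects only $W_s+W_t-h_{st}(\pi(s),\pi(t))$, so
$$
E(W-W^{st})^2\le12\{EW_s^2+EW_t^2+Eh_{st}(\pi(s),\pi(t))^2\}.
$$
The last expectations sum over $s<t$ to at most $H/\{n(n-1)\}$. Summing proves the claim.

(c) First let the $b_i$ be scalars, and let $T_k$ be the sum of the last $k$ terms $b_{\pi(t)}$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [Hoeffding (1963), Theorem 4]. Hence
$$
ET_k^4\le(k/n)A^2+3(k/n)^2A^2\le4(k/n)A^2 .
$$
Minkowski's inequality over coordinates extends this to vectors: $(E\|T_k\|^4)^{1/2}\le2A(k/n)^{1/2}$. Since $\Delta=\sum_{k=L+1}^n\|T_k\|^2/k^2$, a second application gives $(E\Delta^2)^{1/2}\le4A/\sqrt{nL}$. ∎

### 5.2. The short lags

The next proof removes the intercept by a difference with a long lag, a device borrowed from Zhu, Cai and Peng (2014). Here it serves to bound $R$ from below.

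**Lemma 2.** *With probability at least $1-C/\lambda^2$,*
$$
\|y\|^2\le2\Gamma,\qquad\Gamma\le16R^2,\qquad|\langle y,U\rangle|\le\lambda\sqrt\Gamma,\qquad\max_t|y_tU_t|\le\lambda\sqrt\Gamma .
$$

*Proof.* We may assume $\Gamma>0$. Apply Lemma 1(b) with $h_{st}(i,j)=p_i(t-s)u_j$. Here $H\le n^2\Gamma$, and Cauchy–Schwarz bounds the absolute mean by $(L\Gamma/n)^{1/2}$. Thus $E\langle y,U\rangle^2\le C\Gamma$. Lemma 1(a) gives $E(y_t^2\mid\pi(t))\le\Gamma/(n-2)$, so $E\sum_t y_t^2U_t^2\le C\Gamma$. Markov's inequality proves the last two claims.

For $J=I$ or $J=\{1,\dots,n\}$, write $\|1_Jy\|^2=D+2W$, where
$$
D=\sum_s\|1_JS^sp_{\pi(s)}\|^2,\qquad W=\sum_{s<t}\langle1_JS^sp_{\pi(s)},S^tp_{\pi(t)}\rangle.
$$
Only dates $s<L$ or $s>n-2L$ lose any part of $\|p_{\pi(s)}\|^2$. Hence $D\le\Gamma$ and $E(\Gamma-D)\le3L\Gamma/n$.

At most $nL$ pairs contribute to $W$. The matrix of each pair has squared entries summing to at most $\Gamma^2$, and absolute trace at most $\Gamma$. Lemma 1(b) gives $EW^2\le CL\Gamma^2/n$. So, with probability at least $1-C/\lambda^2$,
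$$
\Gamma/2\le\|1_Iy\|^2\le\|y\|^2\le2\Gamma. \tag{7}
$$

Put $\omega_t=g_t-x_{t-L}$ for $t\in I$, and $\omega_t=0$ otherwise. This variable is $\mathcal F_{t-L-1}$-measurable. Since $x_t-x_{t-L}=y_t+\omega_t$ on $I$,
$$
\|1_Iy+\omega\|\le2R. \tag{8}
$$
If $\|\omega\|^2>8\Gamma$, then (7) and (8) give $4R^2\ge2\Gamma$. It remains to consider $\|\omega\|^2\le8\Gamma$.

Regard $p_i$ as a vector in $\mathbb R^L$, and let $B_s=(\omega_{s+1},\dots,\omega_{s+L})$. Then $B_s$ is predictable, and
$$
\langle\omega,y\rangle=\sum_{s\le n-L}\langle B_s,p_{\pi(s)}\rangle,\qquad\sum_s\|B_s\|^2\le L\|\omega\|^2 .
$$
Set $B_s'=B_s1(\sum_{k\le s}\|B_k\|^2\le8L\Gamma)$. In the case under consideration, $B_s'=B_s$ for all $s$.

Given $\mathcal F_{s-1}$, the items $\pi(s)$ and $\pi(n)$ have the same law. The martingale part of $\sum_s\langle B_s',p_{\pi(s)}\rangle$ therefore has second moment at most
$$
E\Bigl\{\|p_{\pi(n)}\|^2\sum_s\|B_s'\|^2\Bigr\}\le8L\Gamma^2/n .
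$$
The compensator is at most $(8L\Gamma\Delta)^{1/2}$ in absolute value, with $\Delta$ as in Lemma 1(c) for $b_i=p_i$. Each part thus exceeds $\Gamma/16$ in absolute value with probability at most $CL/n$. Outside these events, (7) and (8) give $4R^2\ge\Gamma/2-\Gamma/4$. ∎

### 5.3. The largest term

For $v,a\in\mathbb R^n$ and $0<\eta\le1$, define
$$
\mathcal T(v,a,\eta)=\{\tau:\ (v_\tau-c)^2>\eta\|v+S^\tau a-c\mathbf 1\|^2\text{ for some }c\in\mathbb R\}.
$$

**Lemma 3.** *For all $v$, $a$ and $\eta$, we have $|\mathcal T(v,a,\eta)|\le C/\eta$.*

*Proof.* We first treat $c=0$. Put $N_\tau=\|v+S^\tau a\|$ and $T=\{\tau:v_\tau^2>\eta N_\tau^2\}$. Note that
$$
N_\tau^2\ge\sum_{t\le\tau}v_t^2. \tag{9}
$$
Let $k=\lceil1/\eta\rceil+1$, and suppose that $|T|>2k$. Let $\tau^*$ be the $2k$th element of $T$, and put $G^2=\sum_{t\le\tau^*}v_t^2>0$. Fewer than $k$ dates up to $\tau^*$ have $v_t^2>G^2/k$. Hence there is a set $B\subset T$ of $k$ dates with $N_\tau\le G$.

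Let $\tau_0=\min B$. For $h\in B-\tau_0$,
$$
v-S^hv=(v+S^{\tau_0+h}a)-S^h(v+S^{\tau_0}a),
$$
so $\|v-S^hv\|\le2G$.

Let $D$ be the set of sums of eight elements of $B-\tau_0$, with repetition allowed. Finite nonempty sets of integers satisfy $|A+A'|\ge|A|+|A'|-1$, so $|D|\ge8k-7\ge4/\eta$. Since $S$ is a contraction, $\|v-S^hv\|\le16G$ for $h\in D$. The average $v^*=|D|^{-1}\sum_{h\in D}S^hv$ therefore satisfies $\|v-v^*\|\le16G$.

For $\tau\in T$, Cauchy–Schwarz and (9) give $|v^*_\tau|\le|D|^{-1/2}N_\tau\le|v_\tau|/2$. Consequently,
$$
\sum_{\tau\in T}v_\tau^2\le4\|v-v^*\|^2\le1024\,G^2 .
$$
By (9), each element of $T$ after $\tau^*$ contributes more than $\eta G^2$ to this sum. Thus $|T|\le2k+1024/\eta$.

For general $c$, put $q=\lceil4/\eta\rceil$ and $Fv=v-q^{-1}\sum_{h=1}^qS^hv$. Let $v'=1_{\{t>q\}}Fv$ and $a'=Fa$. Take $\tau>q$ in $\mathcal T(v,a,\eta)$, with its constant $c$, and set $e=v+S^\tau a-c\mathbf 1$. Then $v'+S^\tau a'=1_{\{t>q\}}Fe$, which has norm at most $2\|e\|$. Also,
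$$
|v'_\tau|\ge|e_\tau|-\|e\|/\sqrt q>\sqrt\eta\,\|e\|/2 .
$$
The first part, applied to $(v',a',\eta/16)$, completes the proof. ∎

**Lemma 4.** *Let $\mathcal B$ be the event that $|x_t-\bar x|\,|U_t|>\lambda R$ for some $t>L$. Then $P(\mathcal B)\le C(\log n)/\lambda^2$. If $\lambda^8\le n$, then $P(\mathcal B)\le C/\lambda^2$.*

*Proof.* Since $|x_t-\bar x|\le R$, only items with $|u_i|>\lambda$ can cause $\mathcal B$. For these, put $\eta_i=\lambda^2/u_i^2$. Both their number and $\sum_i1/\eta_i$ are at most $n/\lambda^2$.

Fix such an item $i$ and write $\eta=\eta_i$. Let $\sigma$ be a uniform permutation subject to $\sigma(n)=i$, and let $v$ be its predictor path. Exchanging the items at dates $\tau$ and $n$ gives the path
$$
x^\tau=v+S^\tau(\psi_i-\psi_{\sigma(\tau)}).
$$
If $\tau$ is uniform and independent of $\sigma$, the resulting permutation $\pi$ is uniform, with $\pi(\tau)=i$ and $\pi(n)=\sigma(\tau)$.

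Let $c_\tau$ be the mean of $x^\tau$, and put
$$
R_\tau=\|Mx^\tau\|,\qquad T=\{\tau:(v_\tau-c_\tau)^2>\eta R_\tau^2\}.
$$
Item $i$ causes $\mathcal B$ with probability at most $E|T|/n$. Lemma 3 does not apply directly, because the displaced item $\sigma(\tau)$ varies with $\tau$.

*Step 1: the first bound.* Suppose that $T$ is nonempty, and let $\tau_1$ minimize $R_\tau$ over $T$. Put $v'=-S^{\tau_1}(\psi_i-\psi_{\sigma(\tau_1)})$. Then $v=v'+c_{\tau_1}\mathbf 1+e$ with $\|e\|=R_{\tau_1}$.

At most $4/\eta$ dates have $e_\tau^2>\eta\|e\|^2/4$. For any other $\tau\in T$, the choice $c=c_\tau-c_{\tau_1}$ gives
$$
|v'_\tau-c|>\sqrt\eta\,R_\tau/2,\qquad\|v'+S^\tau(\psi_i-\psi_{\sigma(\tau)})-c\mathbf 1\|\le2R_\tau .
$$
Hence $|T|\le1+4/\eta+N(v')$, where
$$
N(v')=\sum_{\tau<n}1\{\tau\in\mathcal T(v',\psi_i-\psi_{\sigma(\tau)},\eta/16)\}.
$$

For fixed $v'$, this is the sum along $\sigma$ of a zero-one array. By Lemma 3, each of its $n-1$ columns has at most $\nu=C/\eta$ ones. Write $(m)_j=m(m-1)\cdots(m-j+1)$, which is at least $(m/\mathrm e)^j$ for $j\le m$. A union bound over sets of $j$ entries gives, for $j\le n-1$,
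$$
P\{N(v')\ge j\}\le\frac{\{(n-1)\nu\}^j}{j!\,(n-1)_j}\le(\mathrm e^2\nu/j)^j .
$$
This is at most $\mathrm e^{-j}$ when $j\ge \mathrm e^3\nu$. There are at most $n^2$ possible vectors $v'$, so $E|T|\le C(1/\eta+\log n)$. Dividing by $n$ and summing over $i$ proves the first bound.

*Step 2: reduction of the second bound.* Put $d(k,l)=\|S^L(\psi_k-\psi_l)\|$. Let $r\ge0$ be the smallest number for which some item $k_0$ satisfies
$$
|\{k:d(k,k_0)>r\}|\le n/\lambda^2 .
$$
Step 3 will show that, for an absolute constant $C_0$,
$$
P(r>C_0R)\le C/\lambda^2\qquad\text{when }\lambda^8\le n. \tag{10}
$$
Granting this, the event $\mathcal G=\{d(\pi(n),k_0)\le r\le C_0R\}$ has probability at least $1-C/\lambda^2$.

Suppose that $\tau\in T$, that $\tau>L$, and that the exchanged permutation lies in $\mathcal G$. Then $\|S^\tau(\psi_{\sigma(\tau)}-\psi_{k_0})\|\le C_0R_\tau$, so
$$
\tau\in\mathcal T\bigl(v,\psi_i-\psi_{k_0},\eta/(1+C_0)^2\bigr).
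$$
By Lemma 3, there are at most $C/\eta$ such dates for each $\sigma$. Thus $P(\mathcal B\cap\mathcal G)\le\sum_iC/(n\eta_i)\le C/\lambda^2$.

*Step 3: proof of (10).* We may assume $r>0$. Put $m=\lfloor n/3\rfloor$, so that $m\ge n/4\ge L$. We claim that every $b\in\mathbb R^n$ satisfies
$$
\|b\|\le C\max_{j=1,2}\|M(b-S^{jm}b)\|. \tag{11}
$$
Call the maximum $\epsilon$ and put $e=b-S^mb$. Since $b-S^{2m}b=e+S^me$, we have $\|MS^me\|\le2\epsilon$. A vector with $m$ zero coordinates keeps at least a fraction $m/n$ of its squared norm after centering. Hence $\|S^me\|\le4\epsilon$. Together with $\|Me\|\le\epsilon$, this gives $|\bar e|\sqrt{n-m}\le5\epsilon$, and so $\|e\|\le C\epsilon$. Now (11) follows from $b=\sum_{j=0}^3S^{jm}e$.

Consider the disjoint triples of dates $(s,s+m,s+2m)$, $s\le L$. Take three items that include a pair $k,l$ with $d(k,l)\ge r$, and apply (11) to $b=S^s(\psi_k-\psi_l)$. Since $\|b\|\ge r$, two of the six arrangements of these items on the triple make contributions to $Mx$ that differ in norm by at least $c_0r$. Here $c_0>0$ is absolute. Fix two such arrangements for each $s$ and each such set of items. Call $s$ active if $\pi$ uses one of them, and let $N$ be the number of active $s$.

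By the minimality of $r$, every item is at distance at least $r$ from more than $n/\lambda^2$ items. So each $s$ is active with the same probability $\rho\ge1/(3\lambda^2)$. Two given triples are both active with probability at most $\rho^2(n)_3^2/(n)_6\le\rho^2(1+C/n)$. Chebyshev's inequality gives
$$
P\{N<n/(6\lambda^4)\}\le C\lambda^4/n .
$$

Condition on the unordered items in each triple, on the active set, and on $\pi$ outside the active triples. What remains is $N$ independent fair choices.

We use the theorem of Kleitman (1970). For $N$ vectors of norm at least one in a normed space, a set of diameter less than one contains at most $\binom N{\lfloor N/2\rfloor}$ of the $2^N$ subset sums, counted with multiplicity. The conditional probability of $R<c_0r/3$ is therefore at most $N^{-1/2}$. Hence
$$
P(R<c_0r/3)\le C\lambda^4/n+C\lambda^2/\sqrt n,
$$
which proves (10). ∎

### 5.4. Sums with no large term

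The next lemma adapts the truncation argument of Fuk and Nagaev (1971) to predictable weights and sampling without replacement.

**Lemma 5.** *There is an event $\mathcal H$ with $P(\mathcal H)\ge1-C/\lambda^2$ such that every predictable $w$ vanishing after date $n-L$ satisfies*
$$
P\Bigl\{\mathcal H,\ \|w\|\le2,\ \max_t|w_tU_t|\le6\lambda,\ |\langle w,U\rangle|>C\lambda\Bigr\}\le2\lambda^{-11}.
$$

*Proof.* Put $k_t=n-t+1$ and $m_t=E(U_t\mid\mathcal F_{t-1})$. Let $\mathcal H$ be the event that the following hold.

1. At most one date has $U_t^2>\lambda k_t$, and none has $U_t^2>\lambda^2k_t$.
2. For all $t\le n-L$, $\ v_t:=k_t^{-1}\sum_{s\ge t}\min(U_s^2,\lambda k_t)\le4\lambda^{7/4}$.
3. $\sum_{t\le n-L}m_t^2\le\lambda^2$.

For any $a>0$ we have $\sum_tP(U_t^2>ak_t)\le1/a$. The joint probability at two dates is at most $n/(n-1)$ times the product of the two probabilities. So condition 1 fails with probability at most $2/\lambda^2$.

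The sum $\sum_{s>n-k}\min(U_s^2,\lambda k)$ has mean at most $k$ and variance at most $\lambda k^2$. It exceeds $2\lambda^{7/4}k$ with probability at most $\lambda^{-5/2}$. Apply this to the $O(\log\lambda)$ values $k=\min(2^jL,n)$, $j\ge1$. Each $k_t>L$ has such a $k$ in $[k_t,2k_t]$, so condition 2 fails with probability at most $C/\lambda^2$.

By Lemma 1(c), condition 3 fails with probability at most $16n/(L\lambda^4)\le16/\lambda^2$.

Now set $\xi_t=w_tU_t1(U_t^2\le\lambda k_t,\ |w_tU_t|\le6\lambda)$. Work on the event where $\mathcal H$ holds, $\|w\|\le2$ and $\max_t|w_tU_t|\le6\lambda$. By condition 1,
$$
\Bigl|\langle w,U\rangle-\sum_t\xi_t\Bigr|\le6\lambda .
$$
Let $\tau$ be the exceptional date in condition 1. An item still unused at date $t$ can have $u_i^2>\lambda k_t$ only if it is the item at date $\tau$. Therefore
$$
\Bigl|\sum_tE(\xi_t\mid\mathcal F_{t-1})\Bigr|\le\sum_t|w_tm_t|+\sum_{t\le\tau}\frac{|w_tU_\tau|}{k_t}+\sum_t\frac{w_t^2v_t}{6\lambda}\le C\lambda .
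$$
The middle sum is absent if there is no exceptional date. Otherwise we bound it by Cauchy–Schwarz, using $\sum_{t\le\tau}k_t^{-2}\le2/k_\tau$ and $U_\tau^2\le\lambda^2k_\tau$.

The martingale differences $\{\xi_t-E(\xi_t\mid\mathcal F_{t-1})\}/(12\lambda)$ are bounded by one. On the event above, their conditional variances sum to at most $\lambda^{-1/4}$.

We apply the inequality of Freedman (1975). For a martingale with increments bounded by one, the probability of reaching $a$ with total conditional variance at most $b$ is at most $(\mathrm eb/a)^a$. Taking $a=44$ and $b=\lambda^{-1/4}$, for both signs, proves the lemma. ∎

### 5.5. Proofs of the theorems

**Proof of Theorem 1.** Partition the dates into $K=\lceil n/L\rceil\le\lambda^2+1$ consecutive blocks $J_1,\dots,J_K$ of length at most $L$. Let the first and last blocks have length exactly $L$, so that the others make up $I$.

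Let $\Pi_j$ be the orthogonal projection onto the span of $1_{J_j}\mathbf 1$ and $1_{J_j}g$, and put $\Pi=\sum_j\Pi_j$. The projection $\Pi_j$ is determined before block $j$ begins. Given that past, the errors in the block are exchangeable, and each has the conditional law of $U_n$.

The constant direction contributes at most one to $E\|\Pi_jU\|^2$. The direction orthogonal to it, if present, contributes at most $E(U_1-U_2)^2/2\le2$. Hence
$$
E\|\Pi_jU\|^2\le3,\qquad E\sum_{t\in J_j}\Pi_{tt}U_t^2=E(U_n^2\operatorname{tr}\Pi_j)\le2 .
$$
So, with probability at least $1-C/\lambda^2$,
$$
\|\Pi_1U\|\le\lambda,\qquad\|\Pi_KU\|\le\lambda,\qquad\|\Pi U\|^2+\sum_t\Pi_{tt}U_t^2\le\lambda^4. \tag{12}
$$

Assume that (12) and the conclusions of Lemma 2 hold, that $\mathcal B$ does not occur, and that $R>0$. Put $h=Mg/(7R)$. Since $\|y\|\le6R$, we have $\|h\|\le1$. Since $|\bar yU_t|\le\|y\|$, we also have
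$$
|h_tU_t|\le(\lambda+4\lambda+6)/7\le\lambda\qquad\text{for }t\in I. \tag{13}
$$

The vector $h$ is not predictable, because its center and scale depend on the whole sample. We approximate it by a member of a small predictable family.

Let $g_*$ be the mean of $g$ over $J_1$, which is nonrandom. Put $r_j=\|1_{J_j}(g-g_*\mathbf 1)\|$. For integers $1\le j\le K$, $0\le l\le2\lambda^5$ and $|l'|\le\lambda^2$, define
$$
w_t=\frac l{\lambda^4r_j}(g_t-g_*)1(t\ge\min J_j)+\frac{l'}{\lambda\sqrt n}, \tag{14}
$$
with the first term omitted if $r_j=0$. There are at most $C\lambda^9$ such sequences. Each is predictable and lies in the range of $\Pi$.

Write $h=\vartheta(g-g_*\mathbf 1)+\gamma\mathbf 1$, where $\vartheta=1/(7R)$ and $\gamma$ is the mean of $h$ over $J_1$. Then $|\gamma|\sqrt n\le\lambda$ and $\vartheta\|g-g_*\mathbf 1\|\le2\lambda$.

Choose $j$ to be the first index with $\vartheta r_j>\lambda^{-2}$, and take $l=\lfloor\lambda^4\vartheta r_j\rfloor$. If there is no such index, take $l=0$. Obtain $l'$ by rounding $\gamma\lambda\sqrt n$ toward zero. The error $h-w$ has three sources:

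* the omitted blocks contribute at most $\sqrt K\lambda^{-2}\le2/\lambda$ in norm;
* rounding $\vartheta$ has relative error at most $\lambda^{-2}$, and contributes at most $2/\lambda$;
* rounding $\gamma$ contributes at most $1/\lambda$.

Thus $\|h-w\|\le5/\lambda$ and $\|w\|\le2$.

Both $h-w$ and $1_I(h-w)$ lie in the range of $\Pi$. In particular, $|h_t-w_t|\le\|h-w\|\,\Pi_{tt}^{1/2}$. By (12) and (13),
$$
|\langle1_I(h-w),U\rangle|\le5\lambda,\qquad\max_{t\in I}|w_tU_t|\le6\lambda .
$$

Apply Lemma 5 to $1_Iw$ for every sequence in (14). Outside a further event of probability at most $C\lambda^{-2}+C\lambda^{9}\lambda^{-11}$, the chosen sequence satisfies $|\langle1_Iw,U\rangle|\le C\lambda$. By (12), the two end blocks contribute at most $2\lambda$ to $|\langle h,U\rangle|$. Since $\sum_tU_t=0$,
$$
|\langle x,U\rangle|\le|\langle y,U\rangle|+7R\,|\langle h,U\rangle|\le C\lambda R .
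$$

We have shown that, for an absolute constant $C_1\ge1$,
$$
P\{Q_n(\beta)>C_1\lambda^2\}\le C/\lambda^2+P(\mathcal B),\qquad5\le\lambda\le\sqrt n .
$$
For $25C_1\le z\le n$, take $\lambda^2=z/C_1$. If $z\le n^{1/4}$, then $\lambda^8\le n$, and Lemma 4 gives (3), hence also (4). If $z>n^{1/4}$, then $\log n\le4\log z$, and Lemma 4 gives (4). Values $z<25C_1$ are covered by enlarging $C$, and values $z>n$ by the bound $Q_n(\beta)\le n$.

The bounds do not depend on the quantities conditioned on in Section 5.1, so they also hold unconditionally. ∎

**Proof of Theorem 2.** The upper bounds in (i) follow from (4) and (3). For the lower bound, take $0\le z<\delta^{-1}-1$ and apply Example 1 with $\delta<\rho<1/(1+z)$.

For (ii), note that at the true parameters the pairs being permuted are $(\alpha+U_t,\theta+V_t)$. These are exchangeable given the initial values, and the identity permutation reproduces $Q_n(\beta)$. The permutation $p$-value at the true parameters is therefore at most $\delta$ with probability at most $\delta$. This proves the coverage statement.

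Finally, fix any data set and any $(b,\varphi)$. A uniformly random ordering of the fixed pairs is exchangeable, and the rebuilt predictor has the form (2). The permuted statistic thus exceeds $q_n(\delta)$ with probability at most $\delta$. If $Q_n(b)>q_n(\delta)$, it follows that $\hat p(b,\varphi)\le\delta$ for every $\varphi$. Hence $b\notin\tilde I_\delta$. ∎
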